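# Stable recovery of k spikes in fixed dimension takes (√k log(1/ε))^{1+o(1)} antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*—An interferometer measures Fourier coefficients at the pairwise differences of its $N$ antenna positions. We determine, up to a subpolynomial factor, how many antennas are needed to recover every sum of $k$ $\epsilon$-separated spikes with constant noise amplification. Let $L\asymp d\log(2/\epsilon)$ be the logarithm of the number of resolution cells, and let $2\le k\le e^L$. Every array needs $N\gtrsim\sqrt k\,L/\log k$. For each $\alpha>0$, some array with $O((\sqrt k\,L)^{1+\alpha})$ antennas succeeds, off the grid in fixed dimension and on the grid in every dimension. On the grid and for $k\le L^2$, independent random antennas reach the lower bound up to powers of $\log(kL)$.**

## I. Introduction

Traonmilin, Keriven, Gribonval and Blanchard [19] showed that $O(k^2d^3\,\mathrm{polylog}(k,d)\log(1/\epsilon))$ random Fourier measurements stably determine $k$ separated spikes. Later analyses reduced the factor $k^2d^3$ to $k^2d$ [7], [2]. On a grid with $e^L$ points, about $kL$ frequencies suffice [17]. The authors of [19] point to the design of acquisition systems, in particular for radio astronomy. There the frequencies cannot be chosen freely: one places antennas, and the frequencies are the *baselines* between them.

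Nested arrays identify $k$ sources with $O(\sqrt k)$ antennas [14], but their resolution is tied to $k$. At arbitrary resolution, random arrays recover one fixed scene on a grid with $\sqrt k\,\mathrm{poly}(L)$ antennas [11], [12]. Hügel, Rauhut and Strohmer [11] obtain the sufficient condition $N^2\gtrsim kL^2$ in the radar geometry, and leave open whether it gives a restricted isometry property (RIP). Coherence gives guarantees for all scenes when $N\gtrsim kL$ [16]. An RIP is also known when all entries of the steering vectors are independent [5], which is not the case for an array.

We find the joint dependence on sparsity and resolution for recovery of all scenes. The required number of baselines is $(kL^2)^{1+o(1)}$. Thus no interferometer attains the linear dependence on $d\log(1/\epsilon)$ that free frequencies allow. The matching construction uses a hashing scheme, made of Fourier samples, with a nearly linear number of hash functions in $L$.

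## II. Recovery of sums of Diracs from baselines

Let $k\ge2$ and $0<\epsilon\le1$. The set $\Sigma_{k,\epsilon}$ consists of the sums $\sum_l a_l\delta_{t_l}$ with at most $k$ terms, $a_l\ge0$, $t_l\in[-1,1]^d$, and Euclidean distances between the $t_l$ at least $\epsilon$. Its elements supported on $U_\epsilon=\epsilon\mathbb Z^d\cap[-1,1]^d$ form $\Sigma^{\rm grid}_{k,\epsilon}$. We put $L=\ln|U_\epsilon|\asymp d\ln(2/\epsilon)$.

Errors are measured in the kernel norm of [19], normalized as $\|z\|_h=\|h\star z\|_2/\|h\|_2$, where $h(t)=e^{-\|t\|_2^2/(2\sigma^2)}$ and $\sigma=\epsilon/(2.4(\ln k+10))$. Diracs at distance at least $\epsilon$ have inner product at most $1/(4k)$. So if $z$ has at most $2k$ atoms on $U_\epsilon$, with coefficient vector $c$, then
$$\tfrac12\|c\|_2^2\le\|z\|_h^2\le2\|c\|_2^2.\tag{1}$$

An *array* is a list $p_1,\dots,p_N\in\mathbb R^d$, with repetitions allowed. Given weights $w_{ij}\ge0$ of sum one, it observes
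$$Az=\Big(\sqrt{w_{ij}}\int e^{\mathrm i\langle p_i-p_j,t\rangle}dz(t)\Big)_{i,j}.$$
Unless stated otherwise, the weights are uniform on the pairs $i\ne j$. The array is *$C$-stable* on a set $\Sigma$ if
$$\|x-x'\|_h\le C\|A(x-x')\|_2\qquad\text{for all }x,x'\in\Sigma.\tag{2}$$
In that case, for $x_0\in\Sigma$, any minimizer $x^*$ of $\|Ax-(Ax_0+e)\|_2$ over $\Sigma$ satisfies $\|x^*-x_0\|_h\le2C\|e\|_2$. Conversely, any decoder with error at most $C\|e\|_2$ forces (2) [3].

**Theorem 1.** *For each $C\ge1$ there is $c>0$ such that, for all $d$, $\epsilon$ and $2\le k\le|U_\epsilon|$, every array that is $C$-stable on $\Sigma^{\rm grid}_{k,\epsilon}$, with any weights, has*
$$N\ge c\,\sqrt k\,L/\ln k .$$

This also applies to arrays that are stable on the larger set $\Sigma_{k,\epsilon}$.

**Theorem 2.** *Let $\alpha>0$. For all $k,d,\epsilon$ there exist:*

- *an array of at most $C_\alpha(\sqrt k\,L)^{1+\alpha}$ antennas, in a cube of side $2\pi/\epsilon$, that is $40$-stable on $\Sigma^{\rm grid}_{k,\epsilon}$;*
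- *an array of at most $C_{\alpha,d}(\sqrt k\,L)^{1+\alpha}$ antennas, in a cube of side $C_d/\sigma$, that is $C_d$-stable on $\Sigma_{k,\epsilon}$.*

**Theorem 3.** *Let $\delta>0$, and draw $N$ antennas independently and uniformly in $[0,2\pi/\epsilon]^d$, with*
$$N\ge C_\delta\big(\sqrt k\,L+(kL)^{2/3}\big)\ln^4(2kL).$$
*Then $\mathbb E\sup_z\big|\|Az\|_2^2-1\big|\le\delta$, where $z$ ranges over the complex measures with at most $k$ atoms on $U_\epsilon$ and coefficient vector of norm one.*

For $k\le L^2$ the first term dominates, so Theorem 3 is sharp in that range up to powers of $\ln(kL)$. Theorem 1 exceeds the parameter count $N^2\approx kL$ once $L\gg\ln^2k$.

## III. The lower bound

We use Maurey's sampling argument and Alon's rank method [1]. The gain comes from the small number of distinct sums of baselines.

*Proof of Theorem 1.* Put $\mu=\sqrt2\,C/\sqrt{k-1}$ and $M=|U_\epsilon|$.

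Suppose first that $\mu>1/16$, so that $k$ is bounded in terms of $C$. If $M>\lceil8\pi C\rceil^N$, two grid points $t\ne t'$ have phases within $1/(4C)$ of each other at every antenna. Then $\|A(\delta_t-\delta_{t'})\|_2\le1/(2C)$, contradicting (1) and (2). Hence $N\ge L/\ln\lceil8\pi C\rceil$, which suffices.

Now let $\mu\le1/16$, and identify real measures on $U_\epsilon$ with vectors. Splitting into positive and negative parts shows that $\|c\|_2\le\sqrt2\,C\|Ac\|_2$ for all $k$-sparse $c$.

Let $Ac=0$ and fix $t_0\in U_\epsilon$. Keep the entry $c_{t_0}$. Replace the rest of $c$ by its unbiased estimate from $k-1$ atoms drawn independently with probabilities proportional to $|c_t|$. The result $c'$ is $k$-sparse. Since the columns of $A$ have norm one, $\mathbb E\|Ac'\|_2^2\le\|c\|_1^2/(k-1)$. Therefore $|c_{t_0}|\le\mu\|c\|_1$ on the kernel of $A$.

By the Hahn–Banach theorem, some function $q_{t_0}$ orthogonal to this kernel is uniformly within $\mu$ of the indicator of $t_0$. It is a linear combination of the functions $e^{\mathrm i\langle p_i-p_j,t\rangle}$.

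Put $m=\lfloor L/\ln k\rfloor\ge1$ and $G(t_0,t)=(q_{t_0}(t)/q_{t_0}(t_0))^m$. The rows of $G$ only involve frequencies that are differences of two sums of $m$ antenna positions. Thus
$$\operatorname{rank}G\le\binom{N+m-1}{m}^2\le\Big(\frac{e(N+m)}m\Big)^{2m}.$$
The matrix $G$ has unit diagonal, and its other entries have modulus at most $(2\mu)^m$. Since $(2\mu)^{-2m}\le k^m\le M$,
$$\operatorname{rank}G\ge\frac{|\operatorname{tr}G|^2}{\|G\|_F^2}\ge\frac{M^2}{M+M^2(2\mu)^{2m}}\ge\tfrac12(2\mu)^{-2m}.$$
Taking $2m$-th roots gives $N\ge m(1/(8\mu)-1)\ge m/(16\mu)$. Finally, $m\ge L/(2\ln k)$. ∎

## IV. Random antennas

From now on, $U\subset\mathbb Z^d$ is any finite set with $|U|\ge3$, and
$$L=\ln|U|,\qquad W=kL,\qquad\ell=\ln W.$$
Write $\mathbb T=\mathbb R/\mathbb Z$, $\mathrm e(x)=e^{2\pi\mathrm ix}$ and $\hat u(\xi)=\sum_tu_t\,\mathrm e(\xi\cdot t)$. For a multiset $\Omega\subset\mathbb T^d$, let $\langle u,v\rangle_\Omega$ be the average of $\hat u\overline{\hat v}$ over $\Omega$, and let $\|\cdot\|_\Omega$ be the associated seminorm.

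Define the Hermitian matrix $E_\Omega$ by $\langle u,v\rangle_\Omega=\langle u,v\rangle+\langle E_\Omega u,v\rangle$. It has zero diagonal. The RIP constant $\Delta_s(\Omega)$ is the largest norm of a principal submatrix of $E_\Omega$ of size at most $s$. The multiset of all differences $a-b$, with $a\in\Omega$ and $b\in\Omega'$, is written $\Omega-\Omega'$.

We use the following theorem of Rudelson and Vershynin [17], in the form of [6, Theorem 12.32].

**Fact.** *If $\Omega$ consists of $n\ge Cs\,(L\ln^2(4s)\ln(9n)+\ln(1/p))$ independent uniform points, then $\Delta_s(\Omega)\le1/4$ with probability at least $1-p$.*

If $\Omega$ and $\Omega'$ each consist of $n$ independent uniform points, then $\mathbb E\|E_{\Omega-\Omega'}\|_F\le|U|/n$. When $W$ is bounded, this already gives the upper bounds on the grid with a bounded $n$. We therefore assume that $W$ is large in terms of $\delta$ and $\alpha$.

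The next lemma adapts the multiscale sampling argument of [17], [9]. Put $u_b=(\mathrm e(-b\cdot t)u_t)_t$.

**Lemma 1.** *Fix $\Omega$, and let $E=E_\Omega$ and $1\le P\le W^2$. Let $\mathcal P$ be a set of pairs $(u,v)$ of unit vectors whose supports $S,T$ have size at most $W$. Put $\varphi(b)=\operatorname{Re}\langle Eu_b,v_b\rangle$, and assume that for all pairs and all $b$,*
$$|\varphi(b)|\le P,\qquad\|(Ev_b)_S\|_2^2+\|(Eu_b)_T\|_2^2\le P(1+|\varphi(b)|),\qquad\|E_{T,S}\|_F\le P.$$
*If $\Omega'$ consists of $n\le W^3$ independent uniform points, then*
$$\mathbb E\sup_{\mathcal P}|\operatorname{Re}\langle E_{\Omega-\Omega'}u,v\rangle|\le\delta+C_\delta PL\ell^4/n.$$

*Proof.* The quantity to bound is the average of $\varphi$ over $\Omega'$. Fix a small $\eta>0$ depending on $\delta$.

*Step 1: a finite pool.* Draw a pool of $\lceil W^8\rceil$ independent uniform points, and take for $\Omega'$ a random $n$-subset of it. By Hoeffding's inequality, except with probability $W^{-4}$, the pool average of $\mathrm e(b\cdot(t-t'))$ has modulus at most $W^{-2}$ for all $t\ne t'$ in $U$. Fix such a pool.

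The pool average of $\varphi$ then has modulus at most $1/W$. For every $a$, the pool averages of $|\hat u(a-b)|^2$ and $|\hat v(a-b)|^2$ are at most $2$. By Cauchy–Schwarz, the pool average of $|\varphi|$ is at most $3$.

*Step 2: approximation.* Let $0\le j\le J=\lceil\log_2P\rceil$ and $m=\lceil32P/(\eta^22^j)\rceil$. Draw $m$ indices $t$ independently with probabilities $|u_t|^2$. Let $u'$ be the average of the corresponding basis vectors, each multiplied by $1/\overline{u_t}$. Then $u'$ has mean $u$ and covariance at most $I_S/m$. Draw $v'$ in the same way, independently.

The estimate $\operatorname{Re}\langle Eu'_b,v'_b\rangle$ of $\varphi(b)$ is unbiased. Its variance is at most
$$\frac{\|(Ev_b)_S\|_2^2+\|(Eu_b)_T\|_2^2}{m}+\frac{\|E_{T,S}\|_F^2}{m^2}\le\frac{\eta^2}{16}(|\varphi(b)|+2^j)^2.$$
Take the pointwise median of $O(\ell)$ independent estimates. With positive probability, it is within $\frac\eta2(|\varphi|+2^j)$ of $\varphi$ on the whole pool, and all sampled coefficients have modulus at most $W^{10}$. Round these coefficients to $W^{-12}\mathbb Z[\mathrm i]$. This gives a function $Y_j$ with
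$$|Y_j-\varphi|\le\eta(|\varphi|+2^j)\quad\text{on the pool.}\tag{3}$$
It is determined by $O(m\ell)$ indices and rounded coefficients. Hence it lies in a fixed family of at most $\exp(H/2^j)$ functions, where $H=C_\eta PL\ell^2$.

*Step 3: summation.* Let $\tau_j$ be the clipping of $\mathbb R$ to $[-2^j,2^j]$. Put $\chi_0=\tau_0$ and $\chi_j=\tau_j-\tau_{j-1}$. Then $\sum_j\chi_j(\varphi)=\varphi$ and $\sum_j|\chi_j(\varphi)|=|\varphi|$.

By (3), $\chi_j(Y_j)=\chi_j(\varphi)$ where $|\varphi|\ge2^{j+1}$. For $j\ge1$, both vanish where $|\varphi|\le2^{j-2}$. Consequently
$$\sum_j|\chi_j(Y_j)-\chi_j(\varphi)|\le C\eta(1+|\varphi|).\tag{4}$$
Moreover, $|\chi_j(Y_j)|$ is bounded by $2^j$ and has pool average at most $12$.

Apply Bernstein's inequality, which remains valid without replacement [10], to all such functions $\chi_j(Y_j)$ and to their moduli. Except with probability $W^{-4}$, their averages over $\Omega'$ and over the pool differ by at most $C(\sqrt{H/n}+H/n)$.

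Let $\Xi$ be $J+1$ times this bound. For small $\eta$, (4) first shows that the average of $|\varphi|$ over $\Omega'$ is at most $C(1+\Xi)$. It then shows that the average of $\varphi$ has modulus at most $C(\eta+\Xi)$. Finally, $\Xi\le\eta+C_\eta PL\ell^4/n$, and the exceptional events contribute at most $2PW^{-4}$ to the expectation. ∎

*Proof of Theorem 3.* Rescale the grid to $\mathbb Z^d$, and assume $\delta\le1/4$. Let $n$ be the least even integer above $C'_\delta(\sqrt kL+(kL)^{2/3})\ell^4$. Let $\Omega,\Omega'$ be independent uniform samples of size $n$, and put $y=\mathbb E\Delta_k(\Omega-\Omega')$. Let $\Delta^*$ be the RIP constant of order $k$ of the differences of distinct members of $\Omega$.

We first claim that $\mathbb E\Delta^*\le4y$. The error matrix defining $\Delta^*$ is the average of $E_{\Omega_1-\Omega_2}$ over the splittings of $\Omega$ into two halves. Also, $n^2E_{\Omega-\Omega'}$ is a sum over pairs $(a,b)$ of matrices that have mean zero in each variable. Its partial sum over a half of $\Omega$ and a half of $\Omega'$ is therefore a conditional expectation of the full sum. Jensen's inequality proves the claim.

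Let $G$ be the largest norm of a principal submatrix of $I+E_\Omega$ of size at most $k$. Always $G\le k$, and $G\le\frac54\lceil k/s\rceil$ when $\Delta_s(\Omega)\le1/4$. The Fact, with $p=1/W$, gives $\mathbb EG\le C(1+kL\ell^3/n)$.

Now take $u=v$ with support $S$ of size at most $k$. Then $|\varphi|\le G$ and
$$\|(Eu_b)_S\|_2^2\le2G\|u_b\|_\Omega^2+2\le4G(1+|\varphi(b)|).$$
The off-diagonal entries of the error matrix defining $\Delta^*$ are $(n|E_{tt'}|^2-1)/(n-1)$. Testing that matrix on the indicator of $S$ gives $\|E_{S,S}\|_F^2\le k^2/n+k\Delta^*$.

Conditionally on $\Omega$, Lemma 1 thus applies with $P=8G+k/\sqrt n+\sqrt{k\Delta^*}\le10k$. For $C'_\delta$ large,
$$y\le\delta+\frac{C_\delta L\ell^4}{n}\Big(C+\frac{CkL\ell^3}n+\frac k{\sqrt n}+2\sqrt{ky}\Big)\le2\delta+2\delta\sqrt y.$$
Hence $y\le4\delta$. For $N\ge2n$ antennas, the error matrix is the average of $E_{\Omega-\Omega'}$ over pairs of disjoint $n$-subsets. Its expected RIP constant is at most $y$. Replace $\delta$ by $\delta/4$ to conclude. ∎

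## V. Hashing with few progressions

Fix $0<\alpha<1/100$, and put $K=\lceil\sqrt k\rceil$ and $s=\lceil KW^{14\alpha}\rceil\le W$. For integers $Q$ and $r$, define
$$D(x)=Q^{-r}\sum_{j\in\{0,\dots,Q-1\}^r}\mathrm e(j\cdot x),\qquad\Theta=(Q^{-1}\mathbb Z/\mathbb Z)^r.$$
For $g=(g_1,\dots,g_r)\in(\mathbb T^d)^r$, write $gt=(g_i\cdot t)_i$. The numbers $|D(gt-\theta)|^2$, $\theta\in\Theta$, sum to one. Let $\theta_g(t)$ be a random *bucket* with this law.

**Lemma 2.** *There are $Q$, $r$ and a list $\mathcal G$ of $r$-tuples with the following properties.*

*(a) $|\mathcal G|Q^r\le\sqrt k\,LW^{16\alpha}$, and $\sum_\theta|D(x-\theta)|\le W^\alpha$ for all $x$.*

*(b) For any sets $\Theta_g\subset\Theta$ of size at most $K$, fewer than $s$ points $t\in U$ satisfy $\mathbb P(\theta_g(t)\in\Theta_g)>1/2$, where $g$ is uniform in $\mathcal G$.*

The proof adapts the Nisan–Wigderson construction [13], as used by Trevisan [20]. Step 3 follows the idea of iterated condensing in [18], and Step 4 uses the weak designs of [15]. Here all maps must be characters of $\mathbb Z^d$, and their number must be nearly linear in $L$.

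*Proof.* Let $\kappa=\lceil1/\alpha\rceil$, and let $Q$ be a large constant depending on $\alpha$. Write $\|x\|$ for the distance to $0$ in $\mathbb T$. For finite $\Gamma\subset\mathbb T^d$, call a set *$\Gamma$-separated* if any two distinct points $t,t'$ of it satisfy $\|\gamma\cdot(t-t')\|\ge W^{-2}$ for some $\gamma\in\Gamma$.

*Step 1: a code.* Let $|\Gamma|\le m$, $1\le m\le3W$ and $2^q\ge50Qm\ell$. We construct frequencies $f_x$, $x\in\{0,1\}^q$, such that every $\Gamma$-separated pair satisfies
$$\|f_x\cdot(t-t')\|\le1/Q\quad\text{for at most a fraction }C_0/Q\text{ of the }x,\tag{5}$$
where $C_0\ge1$ is absolute.

For each $\gamma\in\Gamma$ choose $\tilde\gamma$ with $Q!\,\tilde\gamma=\gamma$. Put $f_x=\sum_\gamma c_{x,\gamma}\tilde\gamma$, with independent coefficients uniform in $\{1,\dots,\lceil W^3\rceil\}$.

Take a net of $\mathbb T^\Gamma$ of mesh $W^{-6}$, with at most $e^{7m\ell}$ points. Let $\tau$ be the net point nearest to $(\tilde\gamma\cdot(t-t'))_\gamma$. The inequality in (5) implies $\|c_x\cdot\tau\|\le2/Q$.

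Some coordinate satisfies $\|Q!\,\tau_\gamma\|\ge W^{-2}/2$, so $\|j\tau_\gamma\|\ge W^{-2}/(2\,Q!)$ for $1\le j\le Q$. The first $Q$ Fourier coefficients of the law of $c_x\cdot\tau$ thus have modulus at most $Q!/W$. By the Erdős–Turán inequality, $\mathbb P(\|c_x\cdot\tau\|\le2/Q)\le C_0/(2Q)$. By Chernoff's bound, the fraction of such $x$ exceeds $C_0/Q$ with probability at most $\exp(-2^q/(6Q))$. A union bound over the net proves (5).

*Step 2: an entropy inequality.* Let $X$ be uniform on a $\Gamma$-separated set. For each $x$, cut $\mathbb T$ into $Q$ equal arcs, and let $Z_x$ be the arc containing $f_x\cdot X$.

Let $I_1,\dots,I_r$ be $q$-subsets of a finite ordered set, and let $y$ be a uniform binary string on that set. For an index $i$ and a string $z$ on the complement of $I_i$, put
$$J(i,z)=\{y|_{I_j}:\ j<i,\ y\text{ extends }z\},\qquad|J(i,z)|\le\sum_{j<i}2^{|I_i\cap I_j|}.$$
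Let $V_{i,z}=(Z_x)_{x\in J(i,z)}$. Let $n_{i,z}(X)$ count the points of the set that have the same value of $V_{i,z}$ as $X$. We claim that
$$\mathbb E_y\,\mathrm H(Z_{y|I_1},\dots,Z_{y|I_r})\ge r\,\mathbb E_{i,z,X}\Psi(n_{i,z}(X)),\tag{6}$$
where $\mathrm H$ is Shannon entropy and $\Psi(n)=-\ln\big(1/n+(1-1/n)C_0/Q\big)$.

Apply the chain rule. In the $i$-th term, condition on $V_{i,z}$, which determines the earlier symbols; this can only decrease the entropy. The index $x=y|_{I_i}$ is uniform and independent of $z$. On a class of size $n$, (5) bounds the collision probability of $Z_x$, averaged over $x$, by $e^{-\Psi(n)}$. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives (6).

Note that $\Psi(1)=0$, that $\Psi(n)\ge\ln(4/3)$ for $n\ge2$, and that $\Psi(n)\ge\ln(Q/(C_0+1))$ for $n\ge Q$.

*Step 3: shrinking $\Gamma$.* A union bound gives a set of at most $m=\lceil2L\rceil$ random frequencies that separates all of $U$. We repeatedly replace a set $\Gamma$, of size at most $m$, by a list of smaller sets.

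Let $\beta$ be the least integer such that $q=\beta(\kappa-1)$ satisfies $2^q\ge50Qm\ell$. Stop if $\beta<20\kappa\ln\ell$; in that case $m\le\ell^{O_\alpha(1)}$.

Otherwise put $r=\lceil\ell^3\rceil$. Choose $r$ words in $[\kappa]^\beta$ that agree pairwise in at most $2\beta/\kappa$ places. Random words work, by Chernoff's bound. Let $I_i$ be the complement in $[\beta]\times[\kappa]$ of the graph of the $i$-th word. Then $|I_i|=q$ and $|I_i\cap I_j|\le q-(1-2/\kappa)\beta$ for $i\ne j$.

The new sets are $\Gamma_{i,z}=\{f_x:x\in J(i,z)\}$. Since $2^q\le2^\kappa\,50Qm\ell$ and $r\,2^\kappa\,50Q\ell\le2^{\beta/\kappa}$, they have size at most
$$m'=m\,2^{-(1-3/\kappa)\beta}\in[1,m/2].$$
Their number is $r2^\beta\le(m/m')^{(\kappa+1)/(\kappa-3)}$.

Let $S$ be $\Gamma$-separated, with $|S|\le W$. For the analysis, shift the arcs so that no point $f_x\cdot t$, $t\in S$, is within $W^{-2}$ of an endpoint. This is possible because $2Q|S|W^{-2}<1$. The points with $n_{i,z}=1$ then form a $\Gamma_{i,z}$-separated subset of $S$. The left side of (6) is at most $\ln|S|\le\ell$. Hence this subset contains, on average over $(i,z)$, a fraction at least $1-4/\ell^2$ of $S$.

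Iterate, with $m'$ in place of $m$. There are at most $2\ell$ rounds, and the branching numbers telescope. We obtain a list of at most $(3L)^{(\kappa+1)/(\kappa-3)}$ sets $\Gamma$, each of size $\ell^{O_\alpha(1)}$. Every $S\subset U$ with $|S|\le W$ has $\Gamma$-separated subsets $S_\Gamma$ of average size at least $(1-8/\ell)|S|$.

*Step 4: the final hash.* For each final $\Gamma$, apply Step 1 with a common $q=O_\alpha(\ln\ell)$. Let $r$ now be the least integer with $Q^r\ge KW^{10\alpha}$, so that $Q^r\le W$.

Graphs $I,I'$ of independent random functions $[q]\to[q\kappa]$ satisfy $\mathbb E\,2^{|I\cap I'|}\le e^{1/\kappa}\le1+2\alpha$. Choosing graphs one at a time, we obtain $I_1,\dots,I_r$ with $|J(i,z)|\le(1+2\alpha)r$ for all $i,z$.

Let $\mathcal G$ list the tuples $g=(f_{y|I_1},\dots,f_{y|I_r})$ over all $\Gamma$ and $y$. There are $2^{q^2\kappa}=W^{o(1)}$ strings $y$, so $|\mathcal G|\le LW^{5\alpha}$. Also $\sum_\theta|D(x-\theta)|\le(C\ln Q)^r\le Q^{\alpha r}\le W^\alpha$. This proves (a).

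Suppose that (b) fails, and let $S$ consist of $s$ offending points. All but a fraction $o(1)$ of the sets $\Gamma$ have $|S_\Gamma|\ge s/2$. Fix one of these, and let $X$ be uniform on $S_\Gamma$. The variable $V_{i,z}$ takes at most $Q^{(1+2\alpha)r}\le QKW^{12\alpha}$ values. Hence $\mathbb P(n_{i,z}(X)<Q)=o(1)$, and the left side of (6) is at least $(1-o(1))\,r\ln(Q/(C_0+1))$.

Each coordinate of $\theta_g(X)$ lies $n$ arcs away from the corresponding symbol with probability $O(1/(1+n^2))$. Given $\theta_g(X)$, the symbols therefore have entropy at most $Cr$, with $C$ absolute. For large $Q$, it follows that
$$\mathbb E_y\,\mathrm H(\theta_g(X))\ge(1-\alpha)\,r\ln Q.$$
On the other hand, if $p_g=\mathbb P(\theta_g(X)\in\Theta_g)$, then
$$\mathrm H(\theta_g(X))\le\ln2+r\ln Q-p_g\ln(Q^r/K).$$
Thus $\mathbb E_yp_g\le(\ln2+\alpha\ell)/(10\alpha\ell)$. Averaging over $\Gamma$, the mean of $\mathbb P(\theta_g(t)\in\Theta_g)$ over $t\in S$ is at most $1/10+o(1)$. This contradicts the choice of $S$. ∎

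## VI. Designed arrays

Hashing will control all but about $\sqrt k$ entries of a vector, and random antennas will control the remaining ones. A related passage between sparsity scales appears in [8]. Linear condensers were used for sparse Walsh–Hadamard transforms in [4].

**Proposition 1.** *For every $\alpha>0$, $U$ and $k$, there are multisets $\Omega,\Omega'\subset\mathbb T^d$ of the same size, at most $C_\alpha(\sqrt k\,L)^{1+\alpha}$, such that*
$$\|c\|_2\le7\|c\|_{\Omega-\Omega'}+4\|c\|_1/\sqrt k\qquad\text{for all }c\in\mathbb C^U.\tag{7}$$

*Proof.* We use the notation of Section V and rename $\alpha$ at the end. Let $n$ be a multiple of $|\mathcal G|Q^r$ between $\sqrt kLW^{16\alpha}$ and twice that number. By the Fact, there is $\Omega$ of size $2n$ with $\Delta_{2s}(\Omega)\le1/4$.

Sorting entries by modulus writes any $v$ as a sum of $s$-sparse vectors whose norms add up to at most $\|v\|_2+\|v\|_1/\sqrt s$. Hence
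$$\|v\|_\Omega^2\ge\|v\|_2^2-\tfrac14\big(\|v\|_2+\|v\|_1/\sqrt s\big)^2\ge\tfrac12\|v\|_2^2-\|v\|_1^2/(2s).\tag{8}$$

*The hashed antennas.* Let $\Omega_1$ list the points $-\sum_ij_ig_i$, for $g\in\mathcal G$ and $j\in\{0,\dots,Q-1\}^r$, repeated equally so that $|\Omega_1|=n$. Put $c^{g,\theta}_t=c_tD(gt-\theta)$. Parseval's identity in the variable $j$ gives
$$\|c\|_{\Omega-\Omega_1}^2=\mathbb E_g\sum_\theta\|c^{g,\theta}\|_\Omega^2.$$
Let $\Theta_g$ be the set of buckets with $\|c^{g,\theta}\|_1>W^\alpha\|c\|_1/K$. By Lemma 2(a), $|\Theta_g|\le K$ and
$$\sum_{\theta\notin\Theta_g}\|c^{g,\theta}\|_1^2\le W^{2\alpha}\|c\|_1^2/K\le s\|c\|_1^2/k.$$
Let $S$ be the exceptional set of Lemma 2(b), so that $|S|<s$. Applying (8) to the buckets outside $\Theta_g$ gives
$$\|c\|_{\Omega-\Omega_1}^2\ge\tfrac14\|c_{S^c}\|_2^2-\|c\|_1^2/(2k).\tag{9}$$

*The random antennas.* Let $|S'|\le s$ and $|T|\le k$. Splitting $T$ into blocks of size at most $s$ gives $\|(E_\Omega)_{T,S'}\|^2\le\lceil k/s\rceil/16\le\sqrt k$. Therefore $\|(E_\Omega)_{T,S'}\|_F^2\le\min(s,k)\lceil k/s\rceil/16\le k$.

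Lemma 1 thus applies, with $P=2\sqrt k$, to all pairs formed by an $s$-sparse and a $k$-sparse unit vector. It yields $\Omega_2$ of size $n$ such that $|\langle E_{\Omega-\Omega_2}u,v\rangle|\le1/2$ for these pairs.

Take $u=c_S$ and split $c$ into sorted blocks of size $k$. Since $\|u\|_{\Omega-\Omega_2}^2\le\frac54\|u\|_2^2$,
$$\|u\|_2^2=\langle u,c\rangle\le\|u\|_2\Big(\tfrac{\sqrt5}2\|c\|_{\Omega-\Omega_2}+\tfrac12\|c\|_2+\tfrac12\|c\|_1/\sqrt k\Big).$$
Combining this with (9),
$$\|c\|_2\le4\|c\|_{\Omega-\Omega_1}+\sqrt5\,\|c\|_{\Omega-\Omega_2}+4\|c\|_1/\sqrt k.$$
This implies (7) for $\Omega'=\Omega_1\cup\Omega_2$. The common size is $2n\le4(\sqrt kL)^{1+32\alpha}$. ∎

*Proof of Theorem 2, on the grid.* Apply Proposition 1 to $U_\epsilon/\epsilon$, with $256k$ in place of $k$. Place antennas at $(2\pi/\epsilon)(\Omega\cup\Omega')$, using representatives in $[0,1)^d$.

The coefficient vector of $z=x-x'$ is $2k$-sparse, so $\|c\|_1\le2\sqrt k\|c\|_2$. Then (7) gives $\|c\|_2\le14\|c\|_{\Omega-\Omega'}$. At least a quarter of the baselines belong to $\Omega-\Omega'$, so $\|c\|_2\le28\|Az\|_2$. We conclude by (1). ∎

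The error vector of basis pursuit for a $k$-sparse signal also satisfies $\|c\|_1\le2\sqrt k\|c\|_2$. On the grid, this convex program is therefore a stable decoder for the same array.

*Proof of Theorem 2, off the grid.* Constants now depend on $d$. Take $\sigma/\Lambda$ as the unit of length, where $\Lambda$ is a large constant. The separation is then at least $\Lambda$, and the spikes lie in $[-R,R]^d$ with $R=\Lambda/\sigma$.

Fix a nonzero real even Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and is supported in $(-\frac12,\frac12)^d$.

We split $z=x-x'$ into dipoles, as in [7]. Pair a spike of $x$ with a spike of $x'$ when their distance is less than a third of the separation. Each spike is in at most one pair. This writes $z$ as a sum of at most $2k$ terms $\iota=a\delta_t-a'\delta_{t'}$. For an unpaired spike, we take $t=t'$ and one zero amplitude. Points of different terms are at distance at least $\Lambda/3$. Put
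$$\nu_\iota^2=(a-a')^2+\min(1,\|t-t'\|_2^2)(a+a')^2.$$

If $\gamma$ is the normalized autocorrelation of $\psi$ at $t-t'$, then
$$\|\psi\star\iota\|_2^2=\|\psi\|_2^2\Big(\tfrac{1+\gamma}2(a-a')^2+\tfrac{1-\gamma}2(a+a')^2\Big)\ge\nu_\iota^2/C.$$
Here we used $1+\gamma\ge1/C$ and $1-\gamma\ge\min(1,\|t-t'\|_2^2)/C$. With $\varpi(u)=(1+\|u\|_2)^{-d-1}$, the mean value theorem gives
$$|\psi\star\iota(u)|\le C\nu_\iota\big(\varpi(u-t)+\varpi(u-t')\big).\tag{10}$$
Since $\varpi\star\varpi\le C\varpi$, Schur's test bounds the cross terms in $\|\psi\star z\|_2^2$ by $C\Lambda^{-d-1}\|\nu\|_2^2$. For large $\Lambda$, it follows that $\|\nu\|_2\le C\|\psi\star z\|_2$.

The same upper estimates apply to $h$ when the unit of length is $\sigma$. That change of unit only decreases the $\nu_\iota$, so $\|z\|_h\le C\|\nu\|_2$.

Let $c_t=\psi\star z(t)$ for $t\in\mathbb Z^d$. By Poisson summation, $\|c\|_2=\|\psi\star z\|_2$, and
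$$|\hat c(\xi)|\le\Big|\int\mathrm e(\xi\cdot t)\,dz(t)\Big|\quad\text{for }\xi\in[-\tfrac12,\tfrac12)^d.\tag{11}$$
Put $k'=C'k$ and $U=\mathbb Z^d\cap[-R-k',R+k']^d$. By (10),
$$\|c\|_1\le C\sqrt k\,\|\nu\|_2,\qquad\|c_{U^c}\|_1\le C\sqrt k\,\|\nu\|_2/k'.$$
Apply Proposition 1, with parameter $k'$, to $c_U$. This gives
$$\|c\|_2\le7\|c\|_{\Omega-\Omega'}+4\|c\|_1/\sqrt{k'}+8\|c_{U^c}\|_1.$$
For large $C'$ the last two terms are at most $\|c\|_2/2$. Hence $\|z\|_h\le C\|c\|_{\Omega-\Omega'}$.

Represent $\Omega$ and $\Omega'$ in $[-\frac12,\frac12)^d$. Place antennas at $2\pi\Omega$ and at $2\pi(\Omega'+\{-1,0,1\}^d)$. For each pair $(a,b)$, the representative of $a-b$ in $[-\frac12,\frac12)^d$, multiplied by $2\pi$, is a baseline. By (11), $\|c\|_{\Omega-\Omega'}\le(1+3^d)\|Az\|_2$.

In the original units the aperture is $O(1/\sigma)$. Finally, $\ln|U|\le C(\ln|U_\epsilon|+\ln k)$, and the extra $\ln k$ is absorbed by starting from $\alpha/2$. ∎

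## VII. Perspectives

Theorems 1 and 2 give the exponents of both sparsity and resolution in the number of antennas. Several questions remain open.

- Do independent antennas reach the lower bound when $k>L^2$? In that range Theorem 3 only gives $(kL)^{2/3}$.
- Can the factor $(\sqrt kL)^\alpha$ in Theorem 2 be made polylogarithmic?
- Off the grid, our constants depend on $d$, and the guarantee concerns the ideal decoder. Is the same law valid there in growing dimension, with an efficient decoder?
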